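\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Dfix}{D^{\mathrm{fix}}}

\title{Private Sequential Function Computation\\ with a Limited Number of Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A user holds $M$ vectors and wants to apply $K$ linear functions to them, one after another, in a secret order. The functions are large random invertible matrices held by $N\ge2$ non-colluding, unsynchronized servers, and a query evaluates one function on one vector. Tahmasebi and Maddah-Ali introduced this problem, bounded its capacity as $M\to\infty$, and asked what happens when $M$ is limited. For a single input, their bounds place the number of queries between $K$ and about $2K^2$.

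We prove that the minimum number of queries is $\Theta(KM+K^2/N)$ for all $K$, $M$ and $N\ge2$. When $N$ and $K/N$ both tend to infinity, the minimum for one input is $(\frac14+o(1))K^2/N$, and the optimal rate tends to one if and only if $MN/K\to\infty$. The constant $\frac14$ comes from Ulam's problem on longest increasing subsequences. The lower bounds cover all adaptive and nonlinear schemes. Our schemes have zero error and perfect privacy, and they send correlated random sequences of function indices to the servers. Fixing these sequences in advance, as the original scheme does, is provably worse. It loses a factor of at least $4/e-o(1)$ for one input in the same limit, and a factor of order $N$ whenever $K\ge2$ and $16\lceil N\log_2K\rceil^2\le M\le K/N$.
\end{abstract}

\section{Introduction}

A user who hands a computation to outside servers may want to conceal which computation it is. In \emph{private information retrieval} the secret is the index of a file \cite{CGKS,SJ1}. In \emph{private function retrieval} it is a linear combination of files \cite{SJ2,MM}. In both problems all the queries can be prepared before any answer arrives.

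\emph{Private sequential function computation}, introduced by Tahmasebi and Maddah-Ali \cite{TM}, is different in this respect. Each of $N$ servers knows $K$ matrices. The user wants their product, taken in a secret order, applied to $M$ input vectors. A step cannot be requested until the preceding step has been answered, so the order of the requests is itself sensitive. The scheme of \cite{TM} gives each server a fixed sequence of functions and pipelines many inputs through these sequences. For $K>N$ its rate tends to $(1-\frac1N)/(1-\frac1K)$ as $M\to\infty$, and no rate exceeds one. The model was later extended to sums of compositions and to colluding servers \cite{TM2}.

Filling and draining the pipeline takes at least a constant times $K^2$ queries. This cost disappears from the rate as $M\to\infty$, but it dominates when the composition is long and the inputs are few. The capacity for limited $M$ is posed as an open direction in \cite[Section~8]{TM}. To our knowledge, no lower bound on the start-up cost has been published. The converse of \cite{TM} leaves open the possibility that one input can be processed with $K$ queries.

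In this paper we show that the optimal number of queries has order $KM+K^2/N$, and we find the leading constant for one input when $N$ and $K/N$ are large. Two points drive the results.
\begin{itemize}
\item The useful queries at a server form a common subsequence of its sequence of functions and the secret order. Privacy makes these two sequences independent. We show that a server receiving $\ell$ queries can then advance one input by at most about $2\sqrt\ell$ steps on average, however its sequence is designed.
\item Privacy constrains each server separately. The user may therefore give every server a random sequence and correlate the sequences, so that their nearly longest useful subsequences fit together and cover all the steps.
\end{itemize}
We also show that fixed sequences cannot reproduce the second effect. Once $M$ exceeds a constant times $(N\log K)^2$, they need order $K^2$ queries, which two servers already achieve for $M\le K$.

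The closest combinatorial question is Karp's problem of finding the shortest word that contains every permutation of $K$ letters as a subsequence. Its answer is $(1+o(1))K^2$ by a theorem of Kleitman and Kwiatkowski \cite{KK}; see the survey \cite{EV}. It also arises when a circuit with a fixed gate order simulates a controlled order of quantum gates \cite{FP,QS}. Our problem has $N$ random words, which may be interleaved freely. Common subsequences of a periodic word and a random word are studied in \cite{BC}. We take the ideas of additive masks and pipelining from \cite{TM}. We also use the solution of Ulam's problem \cite{LS,VK}, Rost's theorem on queues in series \cite{Rost}, McDiarmid's replacement argument from percolation theory \cite{McD}, and systematic sampling \cite{Madow}.

Section~\ref{sec:model} gives the model and Section~\ref{sec:main} states the results. Examples follow in Section~\ref{sec:examples}. The schemes are described in Section~\ref{sec:scheme} and analyzed in Section~\ref{sec:ach}. Section~\ref{sec:conv} proves the general converse, Section~\ref{sec:fixed} treats fixed sequences, and Section~\ref{sec:concl} lists open questions.

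\textit{Notation: We write $[a:b]=\{a,\dots,b\}$ and $x_+=\max(x,0)$. The field $\FF$ is fixed and has $q$ elements. A word is a finite sequence of letters, and a factor is a stretch of consecutive positions in a word. A shuffle of several words interleaves them while preserving the order within each. The constants implied by $\Theta(\cdot)$ are absolute.}

\section{Problem Statement}\label{sec:model}

We use the model of \cite{TM}, with $K,M\ge1$ and $N\ge2$. The inputs are the columns of a uniformly random matrix $W\in\FF^{L\times M}$. The basic functions $F_1,\dots,F_K$ are uniformly random invertible $L\times L$ matrices. The order $\Sigma$ is a uniformly random permutation of $[1:K]$, and $\Gamma$ denotes the user's private randomness. All of these are independent. The servers know $F_{1:K}$, and the user knows $(W,\Sigma,\Gamma)$. Put
\[
X_0=W,\qquad X_j=F_{\Sigma_j}X_{j-1},\quad j\in[1:K].
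\]
We call $j$ a \emph{step}. The user wants $X_K$.

The user makes $D$ queries. Query $d$ is a triple $(n_d,x_d,k_d)\in[1:N]\times\FF^L\times[1:K]$, and server $n_d$ answers it with $A_d=F_{k_d}x_d$. Let $\cH_d=(W,\Sigma,\Gamma,A_1,\dots,A_d)$ be the user's history. Query $d$ is an arbitrary function of $\cH_{d-1}$, and the output $\widehat X$ is an arbitrary function of $\cH_D$. Server $n$ sees the list $\widetilde Q_n$ of its own queries in their order of arrival. The servers are unsynchronized, which means that they do not see the indices $d$.

\begin{definition}
The number $D$ is achievable for $(K,N,M)$ if there are schemes with $D$ queries, one for each $L$, such that
\begin{itemize}
\item $[$Correctness$]$ $\PP(\widehat X\ne X_K)\to0$ as $L\to\infty$;
\item $[$Privacy$]$ $(\widetilde Q_n,F_{1:K})$ is independent of $\Sigma$, for every $n$ and $L$.
\end{itemize}
The least achievable $D$ is $D^*=D^*(K,N,M)$. The capacity with $M$ inputs is $C_M=KM/D^*$.
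\end{definition}

\begin{remark}
In the terminology of \cite{TM}, $C_M$ is the largest $M$-achievable rate. Randomized encoders are allowed there, but their randomness is not displayed. We display it and let the decoder use it, so the user remembers which queries it has sent. Limits in $K,N,M$ are always taken after the limit in $L$.
\end{remark}

\begin{definition}
The word $u_n$ of server $n$ is the sequence of function indices in $\widetilde Q_n$. A scheme has a fixed function assignment if $u_1,\dots,u_N$ are deterministic. Their interleaving and the query vectors remain unrestricted. The least $D$ achievable by such schemes is $\Dfix(K,N,M)$.
\end{definition}

The schemes of \cite{TM} have fixed function assignments. They use $KM$ queries when $K\le N$. When $K>N$ and $N-1$ divides $M$, they use $\frac{N(K-1)}{N-1}M+N(K-1)^2$ queries. Running them on two of the servers, and applying the converse of \cite{TM}, gives
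\begin{equation}\label{eq:old}
KM\le D^*\le\Dfix\le 2K(M+K).
\end{equation}

\section{Main Results}\label{sec:main}

\begin{theorem}\label{thm:all}
For all $K,M\ge1$ and $N\ge2$,
\begin{equation}\label{eq:order}
D^*(K,N,M)=\Theta\Big(KM+\frac{K^2}{N}\Big).
\end{equation}
Moreover, as $N\to\infty$ and $K/N\to\infty$, uniformly in $M$,
\begin{equation}\label{eq:twosided}
(1-o(1))\,K\Big(M+\frac{K}{4N}\Big)\le D^*(K,N,M)\le(1+o(1))\,K\Big(\sqrt M+\sqrt{\frac KN}\Big)^2 .
\end{equation}
The lower bound in \eqref{eq:twosided} needs only $K/N\to\infty$.
\end{theorem}

For one input the lower bound is attained.

\begin{theorem}\label{thm:one}
As $N\to\infty$ and $K/N\to\infty$,
\[
D^*(K,N,1)=\Big(\frac14+o(1)\Big)\frac{K^2}{N},\qquad\text{that is,}\qquad C_1=(4+o(1))\frac NK .
\]
\end{theorem}

Fixed function assignments cannot attain these bounds in general.

\begin{theorem}\label{thm:fixed}
\begin{enumerate}[label=(\alph*)]
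\item As $K/N\to\infty$, we have $\Dfix(K,N,1)\ge(\frac1e-o(1))K^2/N$.
\item If $K\ge2$ and $M\ge16\lceil N\log_2K\rceil^2$, then $\Dfix(K,N,M)=\Theta(KM+K^2)$.
\end{enumerate}
\end{theorem}

The upper bounds in Theorems~\ref{thm:all} and~\ref{thm:one} are proved in Sections~\ref{sec:scheme} and~\ref{sec:ach}, the lower bounds in Section~\ref{sec:conv}, and Theorem~\ref{thm:fixed} in Section~\ref{sec:fixed}. In terms of rates, \eqref{eq:twosided} reads as follows.

\begin{corollary}\label{cor:rate}
Put $\mu=MN/K$. As $N\to\infty$ and $K/N\to\infty$,
\[
(1-o(1))\frac{\mu}{(1+\sqrt\mu)^2}\le C_M\le(1+o(1))\frac{4\mu}{1+4\mu}.
\]
In particular, $C_M\to1$ if and only if $\mu\to\infty$, and $C_M\to0$ if and only if $\mu\to0$.
\end{corollary}

\begin{remark}
For large $N$, the bounds of \cite{TM} show that the capacity with unlimited inputs is close to one. Corollary~\ref{cor:rate} says how many inputs are needed to approach it. Its two sides differ by a factor of at most $5+o(1)$.
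\end{remark}

\begin{remark}
For $K\ge2$ and $16\lceil N\log_2K\rceil^2\le M\le K/N$, Theorems~\ref{thm:all} and~\ref{thm:fixed} give $\Dfix/D^*=\Theta(N)$. The two classes of schemes can even have opposite limiting rates. Take $K=N^3$ and $M=\lceil N^{5/2}\rceil$, and let $N\to\infty$. Then $C_M\to1$, while the best rate with a fixed function assignment tends to zero.
\end{remark}

\section{Motivation and Examples}\label{sec:examples}

The vectors in the queries can be hidden by masks. The user obtains $F_kZ$ from one server for a random $Z$, and later sends $x+Z$ in place of $x$ to another. In the examples we therefore look only at the function indices.

\begin{example}[Splitting the functions]\label{ex:split}
Let $M=1$, and reserve one server for masks. Divide the functions among the other servers, at most $p=\lceil K/(N-1)\rceil$ each. Let the word of a server be its list of functions repeated $p$ times. This word contains every ordering of the list. The user follows $\Sigma$, and at each step advances the appropriate server, with dummy queries, until the required function comes up. This is a fixed assignment with at most $Kp+K$ queries, which is $(1+o(1))K^2/N$ when $N$ and $K/N$ are large.
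\end{example}

\begin{example}[Deadlock]
With several inputs, the servers cannot be planned separately. Let $K=4$ and $M=2$, and suppose the order is $1,2,3,4$. Give one server the word $1\,4\,1\,4$ and another the word $2\,2\,3\,3$. Each word contains two copies of its own part of the order. However, the second $1$ must precede the second $2$, which precedes the first $3$. That must precede the first $4$, which precedes the second $1$. Hence no interleaving serves both inputs.
\end{example}

\begin{example}[Correlated words]
Keep $K=4$ and $M=2$, and group the steps into the \emph{levels} $\{1,2\}$ and $\{3,4\}$. In each round the user picks a random level and deals its two steps at random to two servers. Dealing step $j$ means requesting $F_{\Sigma_j}$. One possible outcome is
\[
\begin{array}{|c|cccccc|}\hline
\text{round}&1&2&3&4&5&6\\\hline
\text{server 1}&F_{\Sigma_4}&F_{\Sigma_1}&F_{\Sigma_2}&F_{\Sigma_3}&F_{\Sigma_1}&F_{\Sigma_4}\\
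\text{server 2}&F_{\Sigma_3}&F_{\Sigma_2}&F_{\Sigma_1}&F_{\Sigma_4}&F_{\Sigma_2}&F_{\Sigma_3}\\\hline
\text{input served}&-&1&2&1&-&2\\\hline
\end{array}
\]
Each server sees independent uniform indices, whatever $\Sigma$ is. Together, the servers move an input through a whole level in one round. With $n$ servers the pipeline has about $K/n$ stages in place of $K$.
\end{example}

The constant $\frac14$ has a short explanation. Relabel each function by its step. The useful part of a word then becomes an increasing subsequence, and we will see that its length is at most about $2\sqrt{\ell_n}$, where $\ell_n$ is the length of the word. Covering all the steps requires roughly $K\le\sum_n2\sqrt{\ell_n}\le2\sqrt{ND}$. For equality, nearly longest increasing subsequences of the different words must partition the steps.

\section{The Achievable Schemes}\label{sec:scheme}

\subsection{Preliminaries}

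We use two classical results; both are treated in \cite{Romik}. Let $\cL(x)$ be the length of the longest chain, increasing in both coordinates, in a unit-intensity Poisson process on a rectangle of area $x$. Equivalently, it is the length of the longest increasing subsequence of a uniform permutation whose size is Poisson with mean $x$.

\begin{fact}[Logan--Shepp \cite{LS}, Vershik--Kerov \cite{VK}]\label{fact:ulam}
$\EE|\cL(x)-2\sqrt x|=o(\sqrt x)$ as $x\to\infty$.
\end{fact}

\begin{fact}[Rost \cite{Rost}]\label{fact:rost}
Let $G(y,m)=\max\{G(y-1,m),G(y,m-1)\}+\omega_{y,m}$ for $y,m\ge1$, with $G=0$ on the axes. Here the $\omega_{y,m}$ are independent exponential variables of mean one. For $a,b>0$, the ratio $G(\lceil at\rceil,\lceil bt\rceil)/t$ tends to $(\sqrt a+\sqrt b)^2$ in probability as $t\to\infty$.
\end{fact}

\begin{definition}
Let $a_1,\dots,a_K$ be distinct letters. A schedule for $(a_1,\dots,a_K)$ in a word is an array of positions $T(j,m)$, $j\in[1:K]$, $m\in[1:M]$, such that position $T(j,m)$ carries the letter $a_j$ and $T$ is strictly increasing in each argument.
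\end{definition}

We first build words whose letters are steps, and only later translate steps into functions. Their alphabet is a finite set $\cA\supseteq[1:K]$ of integers. Letters outside $[1:K]$ are called \emph{blanks}.

\begin{definition}
An $(n,\ell)$-plan is a random tuple of $n$ words, each uniformly distributed on $\cA^\ell$. The words may be dependent. A tuple of words is $s$-good if some shuffle of them has a schedule $T$ for $(1,\dots,K)$ in which, for every $j$, each word supplies at most $s$ of the positions $T(j,1),\dots,T(j,M)$.
\end{definition}

Conditioning a plan on being good would bias its words. A few additional words cancel the bias exactly.

\begin{lemma}\label{lem:decoy}
Let $n'\ge n$. If some $(n,\ell)$-plan is $s$-good with probability at least $n/n'$, then some $(n',\ell)$-plan is always $s$-good.
\end{lemma}

\begin{proof}
Let $\upsilon$ be the uniform law on $\cA^\ell$, and let $p_a$ be the law of word $a$ given that the tuple is $s$-good. Then $p_a\le(n'/n)\upsilon$ pointwise. So $n'\upsilon-\sum_ap_a$ is a nonnegative measure of mass $n'-n$. Draw a tuple from the plan conditioned on being $s$-good. If $n'>n$, add $n'-n$ words drawn from the normalization of this measure. Arrange the $n'$ words in a uniformly random order. Each now has law $\upsilon$. The added words can be placed at the end of the shuffle, so the tuple is $s$-good.
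\end{proof}

\subsection{Function Assignment}

\subsubsection{The pipeline plan, for any $M$}

Given $n$ and $\ell$, let $\Lambda=\lceil K/n\rceil$ and $\cA=[1:n\Lambda]$. For $y\in[1:\Lambda]$, level $y$ is the set $[(y-1)n+1:yn]$. There are $\ell$ independent rounds. In each round, draw a uniform level and deal its $n$ letters to the $n$ words by a uniform bijection. The letters of any one word are independent and uniform, so this is an $(n,\ell)$-plan.

Start with counters $c_0=M$ and $c_1=\dots=c_\Lambda=0$. A round of level $y$ is \emph{active} if $c_y<c_{y-1}$, and in that case $c_y$ increases by one. Let $\tau$ be the round in which $c_\Lambda$ would reach $M$ if the rounds continued forever.

\subsubsection{The covering plan, for $M=1$}

Fix $\epsilon\in(0,\frac12)$. A real $z>0$ and an integer $h\ge1$, depending only on $\epsilon$, are chosen in Lemma~\ref{lem:cover}. Put
\[
n_0=\Big\lfloor\frac{N-1}h\Big\rfloor,\qquad
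b=\big\lfloor(2-2\epsilon)\sqrt z\,n_0\big\rfloor,\qquad
P=\Big\lceil\frac K{bh}\Big\rceil,\qquad
r=\lceil z(P+2)\rceil .
\]
For $y\in[1-h:(P+1)h]$, level $y$ is now the set $[(y-1)b+1:yb]$. The alphabet $\cA$ is the union of these $(P+2)h$ levels. All the steps lie in the levels $[1:Ph]$.

There are $h$ groups of $n_0$ words, indexed by $g\in[0:h-1]$. Each word consists of $P+1$ segments of length $r$, indexed by $i\in[0:P]$. Segment $i$ of a word in group $g$ is responsible for the \emph{cell} of levels
\[
ih-g+1,\ \dots,\ ih-g+h .
\]
We say that these levels have \emph{offsets} $1,\dots,h$.

Given a sequence of $r$ levels and a cell, \emph{mark} the positions of a longest strictly increasing subsequence with values in the cell. Break ties by taking the lexicographically first set of positions. The \emph{pattern} of the sequence is the set $S\subseteq[1:h]$ of offsets of its marked levels. Let $\pi$ be the law of the pattern of a uniformly random sequence. It is the same for all cells. The plan is drawn in three stages.

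\begin{enumerate}
\item \emph{Patterns.} Divide the circle $\mathbb R/\mathbb Z$ into half-open arcs of lengths $\pi(S)$. For each $(g,i)$ draw an independent uniform point $\theta_{g,i}$. Segment $i$ of the $a$th word of group $g$ receives the pattern whose arc contains $\theta_{g,i}+a/n_0$.
\item \emph{Levels.} Fill each segment, independently, with a uniform sequence of levels conditioned on having the assigned pattern in its cell.
\item \emph{Letters.} For each $y\in[1:Ph]$, select $b$ marked positions of level $y$ by a deterministic rule. Place the $b$ letters of that level on them by a uniform bijection. Give every other position a uniform letter of its level. All these random choices are independent.
\end{enumerate}
Lemma~\ref{lem:cover} shows that the third stage always has enough marked positions. The cells of a group are disjoint and increase with $i$. Hence \emph{the marked levels increase strictly along each entire word}.

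\subsection{Vector Assignment}\label{sec:vector}

Suppose that an $(n,\ell)$-plan is always $s$-good and $n\le N-1$. The user draws its words independently of $(W,\Sigma)$, chooses a shuffle and a schedule $T$ witnessing that they are $s$-good, and proceeds in two phases.

\begin{enumerate}
\item Draw independent uniform masks $Z_{k,i}\in\FF^L$ for $k\in[1:K]$ and $i\in[1:s]$. Ask server $N$ for all the products $F_kZ_{k,i}$, in lexicographic order.
\item Go through the shuffle. A position that comes from word $a$ produces a query to server $a$. Its function index is $\Sigma_j$ if the letter is a step $j$, and $1$ if the letter is a blank. If the position is $T(j,m)$, and it is the $i$th scheduled occurrence of $j$ in word $a$, the vector is
\[
X_{j-1,m}+Z_{\Sigma_j,i},
\]
where $X_{j,m}$ denotes column $m$ of $X_j$. At any other position the vector is fresh and uniform.
\end{enumerate}
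The number of queries is exactly $n\ell+Ks$.

\section{Achievability Proofs of Theorems~\ref{thm:all} and~\ref{thm:one}}\label{sec:ach}

\subsection{Proof of Feasibility and Correctness}

At position $T(j,m)$ the user subtracts $F_{\Sigma_j}Z_{\Sigma_j,i}$ from the answer and obtains $X_{j,m}$. Since $T(j,m)<T(j+1,m)$, each vector is available when it is needed. Thus the scheme of Section~\ref{sec:vector} computes $X_K$ with zero error. It remains to check that the two plans are good.

\begin{lemma}\label{lem:pipe}
The pipeline plan has the following properties.
\begin{enumerate}[label=(\alph*)]
\item It is $M$-good whenever $\tau\le\ell$. For $s\ge1$, it is $s$-good with probability at least $\PP(\tau\le\ell)-Kn\big(\frac{eM}{ns}\big)^s$.
\item For every $\epsilon>0$, $\PP\big(\tau>(1+\epsilon)\Lambda(\sqrt M+\sqrt\Lambda)^2\big)\to0$ as $M+\Lambda\to\infty$.
\item There is an absolute integer $C_0$ such that $\PP\big(\tau>C_0\Lambda(M+\Lambda)\big)\le\frac12$ for all $M$ and $\Lambda$.
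\end{enumerate}
\end{lemma}

\begin{proof}[Proof of (a)]
Shuffle the words round by round, listing the letters of each round in increasing order. If $\tau\le\ell$, let $T(j,m)$ be the position of $j$ in the $m$th active round of its level. This is a schedule, because $c_y$ reaches $m$ only after $c_{y-1}$ does.

Which rounds are active depends only on the drawn levels. Given these levels, the number of positions $T(j,\cdot)$ in a given word is binomial with parameters $M$ and $1/n$. It exceeds $s$ with probability at most $\binom Msn^{-s}\le(eM/(ns))^s$. Take a union bound over the steps and the words.
\end{proof}

\begin{proof}[Proof of (b) and (c)]
Let the rounds occur at the points of a Poisson process of rate $\Lambda$. The rounds of the different levels then form independent Poisson processes of rate one. Let $G(y,m)$ be the time of the $m$th active round of level $y$. It is the first point of process $y$ after $\max\{G(y-1,m),G(y,m-1)\}$. By memorylessness, $G$ has the law in Fact~\ref{fact:rost}.

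Put $t=M+\Lambda$. It suffices to prove (b) along sequences on which $\Lambda/t$ tends to some $a\in[0,1]$. For each $\delta>0$, eventually
\[
G(\Lambda,M)\le G\big(\lceil(a+\delta)t\rceil,\lceil(1-a+\delta)t\rceil\big).
\]
Taking $\delta$ small, Fact~\ref{fact:rost} gives $G(\Lambda,M)\le(1+\epsilon/2)(\sqrt M+\sqrt\Lambda)^2$ with probability tending to one. The law of large numbers for the Poisson process now gives (b). Part (b) implies (c) for all but finitely many pairs $(M,\Lambda)$. For those pairs $\tau$ is almost surely finite, and we increase $C_0$.
\end{proof}

\begin{lemma}\label{lem:cover}
For every $\epsilon\in(0,\frac12)$ there are $z$ and $h$ such that the covering plan is well defined and always $1$-good, provided that $N$ and $K/N$ are large enough.
\end{lemma}

\begin{proof}
Let $\bar s=\sum_S\pi(S)|S|$. For fixed $z$ and $h$, we have $P\to\infty$ as $K/N\to\infty$. The number of entries of a uniform segment that fall in its cell is binomial with parameters $r$ and $1/(P+2)$, so it converges to a Poisson variable of mean $z$. Given that there are $k$ such entries, their levels are distinct with probability at least $1-k^2/h$, and their relative order is then uniform. Hence
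\[
\liminf_{h\to\infty}\ \liminf_{P\to\infty}\ \bar s\ \ge\ \EE\cL(z).
\]
By Fact~\ref{fact:ulam}, we can choose $z$ and then $h$ so that $\bar s\ge(2-\epsilon)\sqrt z$ for all large $P$.

An arc of length $x$ contains at least $n_0x-1$ of any $n_0$ equally spaced points. Therefore, in every outcome and for every $(g,i)$, the offset $\rho$ is marked in at least $n_0\sum_{S\ni\rho}\pi(S)-2^h$ words of group $g$. A level $y\in[1:Ph]$ belongs to one cell of each group, and its offset in group $g$ is congruent to $y+g$ modulo $h$. As $g$ varies, every offset occurs once. So the number of marked positions of level $y$ is at least
\[
\sum_{\rho=1}^h\Big(n_0\sum_{S\ni\rho}\pi(S)-2^h\Big)=n_0\bar s-h2^h .
\]
This is at least $b$ for large $N$, and the third stage can be carried out.

Every step now occupies exactly one selected position, and the selected letters increase along each word. For $j=1,\dots,K$ in turn, advance the word that holds the selected copy of $j$ up to that copy. Then append what remains of all the words. This shuffle has the required schedule.
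\end{proof}

\subsection{Proof of Privacy}

We first verify that each word of the covering plan is uniform. Fix a word. Its segments use independent points $\theta_{g,i}$, so their patterns are independent with law $\pi$. After the second stage, its sequence of levels is therefore uniform. Now condition on the levels of all the words. Our word has at most one selected position of each level, and different levels use independent bijections. Its letters are thus independent, and each is uniform in its level. Hence the word is uniform on $\cA^{(P+1)r}$.

Now consider the scheme of Section~\ref{sec:vector} for any plan that is always $s$-good. The list of server $N$ does not involve $\Sigma$, and unused servers see nothing. Let $a\le n$. Given $(\Sigma,F_{1:K})$, the function indices of server $a$ are independent. Each takes every value $k\ge2$ with probability $1/|\cA|$, and equals $1$ otherwise.

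Condition further on $W$, the words and the schedule. Every vector sent to server $a$ is either fresh or masked, and no mask is used twice at that server. These vectors are therefore independent and uniform. It follows that the conditional law of $\widetilde Q_a$ does not depend on $(\Sigma,F_{1:K})$. Since $F_{1:K}$ is independent of $\Sigma$, the scheme is private.

\subsection{The Number of Queries}

Combining the above with Lemma~\ref{lem:decoy}, we have shown the following. If an $(n,\ell)$-plan is $s$-good with probability at least $n/n'$, where $n\le n'\le N-1$, then
\begin{equation}\label{eq:cost}
D^*\le n'\ell+Ks .
\end{equation}

\emph{The upper bound in \eqref{eq:order}.} If $K\le N$ then $D^*=KM$, and if $N=2$ then \eqref{eq:old} suffices. Otherwise use the pipeline plan with
\[
n=\lfloor(N-1)/2\rfloor\ge N/4,\qquad n'=2n,\qquad \ell=C_0\Lambda(M+\Lambda),\qquad s=M .
\]
Here $n\Lambda\le2K$ and $\Lambda\le8K/N$. Lemma~\ref{lem:pipe} and \eqref{eq:cost} give $D^*\le4C_0K(M+8K/N)+KM$.

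\emph{The upper bound in \eqref{eq:twosided}.} Fix $\epsilon\in(0,\frac12)$. Use the pipeline plan with $n'=N-1$ and
\[
n=\lfloor(1-\epsilon)n'\rfloor,\qquad
\ell=\big\lceil(1+\epsilon)\Lambda(\sqrt M+\sqrt\Lambda)^2\big\rceil,\qquad
s=\lceil\epsilon(M+\Lambda)\rceil .
\]
Both $n$ and $\Lambda$ tend to infinity. For large $n$,
\[
Kn\Big(\frac{eM}{ns}\Big)^s\le\Lambda n^2\Big(\frac e{\epsilon n}\Big)^s\le\Lambda n^{2-\epsilon\Lambda/2}\longrightarrow0 .
\]
By Lemma~\ref{lem:pipe}, the plan is $s$-good with probability $1-o(1)$, uniformly in $M$, and this eventually exceeds $n/n'$. Since $\Lambda=(1+o(1))K/((1-\epsilon)N)$, inequality \eqref{eq:cost} gives
\[
D^*\le(1+O(\epsilon)+o(1))\,K\big(\sqrt M+\sqrt{K/N}\big)^2 .
\]
Let $\epsilon\to0$.

\emph{The upper bound in Theorem~\ref{thm:one}.} Use the covering plan, with $n=n'=hn_0$, $\ell=(P+1)r$ and $s=1$. We have $bh=(1+o(1))(2-2\epsilon)\sqrt z\,N$ and $K=o(K^2/N)$. Hence
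\[
D^*(K,N,1)\le(1+o(1))NzP^2+K=\frac{1+o(1)}{(2-2\epsilon)^2}\cdot\frac{K^2}{N}.
\]
Let $\epsilon\to0$.

\section{Converse Proof of Theorems~\ref{thm:all} and~\ref{thm:one}}\label{sec:conv}

\subsection{Preliminaries}

The first lemma shows that coding across inputs, linear or not, cannot avoid the need for a schedule.

\begin{lemma}\label{lem:reduce}
Suppose that $D$ is achievable. Then there is a joint law of a uniform permutation $\Sigma$ and words $u_1,\dots,u_N$ of total length $D$ such that
\begin{enumerate}[label=(\alph*)]
\item each $u_n$ is independent of $\Sigma$;
\item with probability one, some shuffle of the words has a schedule for $(\Sigma_1,\dots,\Sigma_K)$.
\end{enumerate}
If $D$ is achievable with a fixed function assignment, the words can be taken deterministic.
\end{lemma}

\begin{proof}
Take a scheme with $L>D$. Let $V_j(d)$ be the span of the vectors submitted to the function $F_{\Sigma_j}$ in the first $d$ queries. Define the subspaces
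\[
U_j(d)=\{c\in\FF^M:X_{j-1}c\in V_j(d)\},\qquad U_{\le j}(d)=\bigcap_{i\le j}U_i(d),\qquad U_{\le0}(d)=\FF^M .
\]
The history $\cH_d$ determines $F_{\Sigma_j}$ on $V_j(d)$. By induction on $j$, it determines $U_{\le j}(d)$, and it determines $X_jc$ for every $c\in U_{\le j}(d)$.

We claim that all other combinations are unpredictable. That is, if $c\notin U_{\le j}(d)$, then
\begin{equation}\label{eq:guess}
\PP(X_jc=x\mid\cH_d)\le\delta_L:=\frac1{q^L-q^D}\qquad\text{for every }x\in\FF^L .
\end{equation}
Each answer constrains only one matrix. So, given $\cH_d$, the matrices are independent, and each is uniform among the invertible matrices consistent with its answers. Let $i\le j$ be the least index with $c\notin U_i(d)$. The vector $X_{i-1}c$ is determined by $\cH_d$ and lies outside $V_i(d)$. Hence $X_ic$ is uniform on the complement of $F_{\Sigma_i}V_i(d)$, a set of size at least $q^L-q^D$. The matrices $F_{\Sigma_{i+1}},\dots,F_{\Sigma_j}$ are bijections and are conditionally independent of $X_ic$. This proves \eqref{eq:guess}.

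Consider three events:
\begin{enumerate}[label=(\roman*)]
\item $W$ has rank $M$;
\item $U_j(d)\subseteq U_{\le j-1}(d-1)$ for all $j\in[2:K]$ and $d\in[1:D]$;
\item $U_{\le K}(D)=\FF^M$.
\end{enumerate}
Event (i) fails with probability at most $q^{M-L}$. The space $V_j(d)$ is determined by $\cH_{d-1}$ and has at most $q^D$ elements. So, by \eqref{eq:guess}, event (ii) fails with probability at most $KDq^{M+D}\delta_L$. Given a history in which (iii) fails, \eqref{eq:guess} shows that $\widehat X=X_K$ has probability at most $\delta_L$. By correctness, all three events hold with probability tending to one as $L\to\infty$.

Assume that they hold. Each $X_{j-1}$ is injective as a map on $\FF^M$. Therefore $\dim U_j(d)$ starts at zero, grows by at most one per query, and grows only at queries with index $\Sigma_j$. It ends at $M$, by (iii). Let $T(j,m)$ be the first $d$ at which it equals $m$. Then $T$ is strictly increasing in $m$, and (ii) gives $T(j-1,m)<T(j,m)$. So $T$ is a schedule in $k_1\cdots k_D$, which is a shuffle of the servers' words.

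Finally, $(\Sigma,u_1,\dots,u_N)$ takes values in a finite set that does not depend on $L$. Take a subsequential limit of its law. Independence passes to the limit, which gives (a), and (b) follows from the above. A limit of deterministic words is deterministic.
\end{proof}

We next study a single deterministic word. Give its letters independent uniform \emph{heights} in $(0,1]$, so that all occurrences of a letter have the same height. Fix an integer $H\ge2$, and call $(\frac{i-1}H,\frac iH]$ \emph{band} $i$. Put
\[
t=-\ln(1-1/H)\le\frac1{H-1}.
\]
For a word $I$, let $\lambda_i(I)$ be the largest length of a subsequence whose heights are strictly increasing and lie in band $i$. Let $\nu_i(I)$ be the number of positions whose height lies in band $i$.

Repeated letters make the heights at different positions dependent. The next lemma shows that the Poisson bound survives any pattern of repetition. The replacement step in its proof is McDiarmid's \cite{McD}.

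\begin{lemma}\label{lem:dom}
For every word $I$, the variable $\lambda_i(I)$ is stochastically dominated by $\cL(t|I|)$.
\end{lemma}

\begin{proof}
Give each letter $a$ an independent unit-rate Poisson process $\Pi_a$ on $[0,t]$. It is nonempty with probability $1/H$, and in that case a randomly chosen point of it is uniform on $[0,t]$. Identifying $[0,t]$ with band $i$, we see that $\lambda_i(I)$ is dominated by the length $\lambda'$ of the longest chain in $\{(p,y):y\in\Pi_{I_p}\}$. Here $I_p$ is the $p$th letter of $I$, and chains are strictly increasing in both coordinates.

Cut $[0,t]$ into $g$ equal intervals. Call the site $(p,c)\in[1:|I|]\times[1:g]$ \emph{open} if $\Pi_{I_p}$ meets interval $c$. For each pair $(a,c)$, the sites $(p,c)$ with $I_p=a$ share one Bernoulli variable of mean $\rho=1-e^{-t/g}$. The variables of different pairs are independent.

Replace these shared variables, one pair $(a,c)$ at a time, by independent copies at the individual sites. We claim that no replacement decreases the probability of an open chain of a given length $k$. Condition on all the other sites. If they already contain such a chain, nothing changes. Otherwise, a chain uses at most one of the sites being replaced, since they have the same second coordinate. So an open chain of length $k$ exists exactly when some site in a certain set $S$ is open. If $S$ is empty, nothing changes. If not, the probability changes from $\rho$ to $1-(1-\rho)^{|S|}\ge\rho$.

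After all the replacements the sites are independent. They can be realized as the occupied boxes of a unit-intensity Poisson process on $[0,|I|]\times[0,t]$, so their longest open chain is dominated by $\cL(t|I|)$. Before the replacements, the longest open chain has length $\lambda'$ for all large $g$, almost surely. Let $g\to\infty$.
\end{proof}

The user may choose which part of a word to use after seeing the order. We therefore need bounds for all factors at once. In a word $u$ of length $\ell$, call a letter \emph{heavy} if it occurs more than $\ell^{2/3}$ times. There are at most $\ell^{1/3}$ heavy letters. Let $\bar u$ be the word left after deleting them. Let $\alpha(u)$ and $\beta(u)$ be the least nonnegative numbers such that
\begin{equation}\label{eq:uniform}
\lambda_i(I)\le2\sqrt{t|I|}+\alpha(u),\qquad \nu_i(I)\le\frac{|I|}H+\beta(u)
\end{equation}
for every band $i$ and every factor $I$ of $\bar u$.

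\begin{lemma}\label{lem:uniform}
For every $H\ge2$ and $\epsilon>0$ there is a constant $B$ such that every word $u$, of any length $\ell$, satisfies
\[
\EE\alpha(u)\le\epsilon\sqrt\ell+B,\qquad \EE\beta(u)\le\epsilon\ell+B .
\]
\end{lemma}

\begin{proof}
Cut $\bar u$ into $g$ pieces of length at most $\ell/g+1$. Every factor $I$ lies in a union $I'$ of consecutive pieces with $|I'|\le|I|+2(\ell/g+1)$. Since $t\le1$,
\begin{align*}
\alpha(u)&\le2\sqrt{2(\ell/g+1)}+\sum_{i,I'}\big(\lambda_i(I')-2\sqrt{t|I'|}\big)_+,\\
\beta(u)&\le2(\ell/g+1)+\sum_{i,I'}\big|\nu_i(I')-|I'|/H\big| .
\end{align*}
Each sum has at most $Hg^2$ terms. By Lemma~\ref{lem:dom} and Fact~\ref{fact:ulam}, a term of the first sum has mean at most
\[
\sup_{x\le\ell}\EE\big(\cL(x)-2\sqrt x\big)_+=o(\sqrt\ell).
\]
The variable $\nu_i(I')$ has mean $|I'|/H$. Its variance is at most the sum of the squared multiplicities of the letters of $\bar u$, which is at most $\ell^{5/3}$. So a term of the second sum has mean at most $\ell^{5/6}$. Choose $g$ large in terms of $\epsilon$, and then choose $B$ to cover the bounded values of $\ell$.
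\end{proof}

\subsection{Proof of the Converse}

Suppose that the lower bound in \eqref{eq:twosided} fails. Then there are $\gamma>0$ and a sequence of parameters with $K/N\to\infty$ along which $D=D^*$ satisfies
\begin{equation}\label{eq:contra}
D\le(1-\gamma)\Big(KM+\frac{K^2}{4N}\Big).
\end{equation}
Since $D\ge KM$, this forces $M=O(K/N)$ and $D=O(K^2/N)$. Fix $H$ with $(1-1/H)^2>1-\gamma$.

Take $\Sigma$, the words, a shuffle and a schedule $T$ from Lemma~\ref{lem:reduce}. Independently draw $K$ uniform points of $(0,1]$, and give the letter $\Sigma_j$ the $j$th smallest of them as its height. The heights of the letters $1,\dots,K$ are then independent and uniform. By Lemma~\ref{lem:reduce}(a), they are independent of any one word $u_n$. So Lemma~\ref{lem:uniform} applies conditionally on $u_n$.

Put $\alpha=\sum_n\alpha(u_n)$ and $\beta=\sum_n\beta(u_n)$. The lengths of the words sum to $D$. Hence, for every $\epsilon>0$, we have $\EE\alpha\le\epsilon\sqrt{ND}+BN$ and $\EE\beta\le\epsilon D+BN$. Since $N=o(K)$,
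\begin{equation}\label{eq:errors}
\EE\alpha=o(K),\qquad\EE\beta=o(K^2/N).
\end{equation}
Call a position of the shuffle \emph{light} if its letter is not heavy in the word it comes from. For fixed $m$, the positions $T(1,m),\dots,T(K,m)$ carry distinct letters. The number of them that are not light is therefore at most
\[
\sum_n|u_n|^{1/3}\le\kappa:=N^{2/3}D^{1/3}=o(K).
\]

\emph{Crossing a band takes many queries.} Let $J_i$ be the number of letters with heights in the first $i$ bands, with $J_0=0$. The steps of band $i$ are $J_{i-1}+1,\dots,J_i$, and $\EE(J_i-J_{i-1})=K/H$. Put $T(0,m)=0$. Let $w_{i,m}$ be the number of light positions in the interval
\[
\big(T(J_{i-1},m),\,T(J_i,m)\big].
\]
These positions form one factor $I_n$ of each $\bar u_n$, and $\sum_n|I_n|=w_{i,m}$. The positions $T(\cdot,m)$ that lie in $I_n$ have strictly increasing heights in band $i$. By \eqref{eq:uniform} and the Cauchy--Schwarz inequality,
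\[
J_i-J_{i-1}\le\kappa+\sum_n\lambda_i(I_n)\le\kappa+\alpha+2\sqrt{\frac{N\,w_{i,m}}{H-1}} .
\]
Take expectations, and apply Jensen's inequality and \eqref{eq:errors}. Uniformly in $i$ and $m$, we get
\begin{equation}\label{eq:speed}
\EE w_{i,m}\ge(1-o(1))\frac{H-1}{H^2}\cdot\frac{K^2}{4N}.
\end{equation}

\emph{Early and late queries are wasted.} Every scheduled position of band $i$ lies in the interval $\big(T(J_{i-1},1),\,T(J_i,M)\big]$. The number of light positions in this interval is at most
\[
D-\sum_{i'<i}w_{i',1}-\sum_{i'>i}w_{i',M}.
\]
Again these positions form one factor of each $\bar u_n$. By \eqref{eq:uniform}, the number of them in band $i$ is at most $\beta$ plus $1/H$ times this quantity. There are at least $M(K-\kappa)$ light scheduled positions in all. Summing over the bands gives
\[
M(K-\kappa)\le D-\frac1H\sum_{i=1}^H\Big(\sum_{i'<i}w_{i',1}+\sum_{i'>i}w_{i',M}\Big)+H\beta .
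\]
Each parenthesis has $H-1$ terms. Take expectations and use \eqref{eq:errors}, \eqref{eq:speed} and $M\kappa=o(K^2/N)$. This yields
\[
D\ge KM+\Big(\big(1-\tfrac1H\big)^2-o(1)\Big)\frac{K^2}{4N},
\]
which contradicts \eqref{eq:contra}. The lower bound in \eqref{eq:twosided} follows, and its case $M=1$ completes the proof of Theorem~\ref{thm:one}.

In particular, there is an absolute $m_0$ such that $D^*\ge\frac12\big(KM+\frac{K^2}{4N}\big)$ whenever $K/N\ge m_0$. If $K/N<m_0$, then $D^*\ge KM\ge K^2/(m_0N)$. This proves the lower bound in \eqref{eq:order} and completes the proof of Theorem~\ref{thm:all}. \qed

\section{Proof of Theorem~\ref{thm:fixed}}\label{sec:fixed}

Let $D=\Dfix$. By Lemma~\ref{lem:reduce}, there are deterministic words $u_1,\dots,u_N$ of total length $D$ such that every permutation has a schedule in some shuffle. We show that a uniformly random permutation violates this with positive probability when $D$ is too small.

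A \emph{cut} is a choice of a prefix of each word. Every prefix of a shuffle gives a cut. The positions in an interval of a shuffle, though not their order, are determined by two cuts. The number of cuts is at most $\binom{D+N}N\le(D+1)^N$.

\subsection{Proof of Part (a)}

Suppose that $D\le aK^2/N$ along a sequence with $K/N\to\infty$, where $a<1/e$ is a constant. Fix $H$ with $ea<1-1/H$, and let $k=\lfloor K/H\rfloor$. Divide the first $Hk$ steps into $H$ blocks of $k$ consecutive steps. In a schedule the blocks occupy disjoint intervals of the shuffle. So some block lies in an interval with at most $D/H$ positions.

The number of choices for the two cuts bounding this interval is at most
\[
\big(e(1+D/N)\big)^{2N}=e^{O(N\log(K/N))}=e^{o(K)} .
\]
Given the cuts, the sequence of letters of the block is determined by the set of its $k$ positions and the sequence of its $k$ servers. There are at most $\binom{\lfloor D/H\rfloor}kN^k\le(eDN/(Hk))^k$ possibilities. A given block of a uniform permutation equals a given sequence with probability at most $(K-k)^{-k}$. Hence the probability that a schedule exists is at most
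\[
He^{o(K)}\Big(\frac{eDN}{Hk(K-k)}\Big)^k\le He^{o(K)}\Big(\frac{ea+o(1)}{1-1/H}\Big)^k\longrightarrow0 .
\]
This is a contradiction. \qed

\subsection{Proof of Part (b)}

By \eqref{eq:old}, it suffices to show that $D\ge2^{-32}K^2$; we do not optimize the constant. Suppose otherwise, and put
\[
R=\lceil N\log_2K\rceil\ge2,\qquad \Delta=\lceil D/K\rceil .
\]
Since $D\ge KM$, we have $K>M\ge16R^2$ and $\Delta\le2D/K<2^{-31}K$. Also $K\le2^R$, and the number of cuts is at most $K^{2N}\le2^{2R}$.

\emph{Every schedule has a crowded window.} Divide the shuffle into $K$ consecutive \emph{slots}, each with at most $\Delta$ positions. Empty slots are allowed. Form $\lfloor K/R\rfloor\ge K/(2R)$ disjoint blocks of $R$ consecutive steps, starting from step $1$. A \emph{passage} is the set of positions $T(j,m)$ for one $m$ and all $j$ in one block. Its \emph{span} is the difference between the numbers of its last and first slots.

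For fixed $m$, the spans sum to less than $K$. So at most $K/(4R)$ of these passages have span at least $4R$, and at least $K/(4R)$ have smaller span. For $0\le i<K/(4R)$, let \emph{window} $i$ consist of the slots $4Ri+1,\dots,4Ri+8R$, where slots beyond $K$ are empty. Every passage of span less than $4R$ lies in a window, and there are at most $K/(2R)$ windows. Thus some window contains at least $M/2\ge8R^2$ passages. In that window, either
\begin{enumerate}[label=(\Alph*)]
\item one block has at least $8R$ passages, or
\item at least $R$ different blocks have a passage.
\end{enumerate}

\emph{Both cases are unlikely.} Prescribe $r$ distinct steps and, for each of them, a set of at most $\Delta$ letters. A uniform permutation gives each of these steps a letter from its set with probability at most
\begin{equation}\label{eq:sets}
\Delta^r\frac{(K-r)!}{K!}\le\Big(\frac{e\Delta}K\Big)^r\le2^{-29r}.
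\end{equation}
Here we used $K!/(K-r)!\ge(K!)^{r/K}\ge(K/e)^r$.

In case (A), every letter of the block occurs at least $8R$ times in the window. The window has at most $8R\Delta$ positions, so at most $\Delta$ letters occur that often. The set of these letters is determined by two cuts. By \eqref{eq:sets} and a union bound over the cuts and the block, the probability that (A) occurs in some shuffle is at most
\[
2^{4R}\cdot2^R\cdot2^{-29R}=2^{-24R}.
\]

In case (B), the contents of the slots of the window are determined by $8R+1$ cuts, for which there are at most $2^{18R^2}$ choices. There are at most $K^R\le2^{R^2}$ choices of $R$ blocks. For each block, a passage maps its $R$ steps to the $8R$ slots in a nondecreasing way, which can be done in at most $2^{9R}$ ways. These choices prescribe a set of at most $\Delta$ letters for each of $R^2$ distinct steps. By \eqref{eq:sets}, the probability that (B) occurs in some shuffle is at most
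\[
2^{18R^2}\cdot2^{R^2}\cdot2^{9R^2}\cdot2^{-29R^2}=2^{-R^2}.
\]
The two probabilities sum to less than one. So some permutation has no schedule, which is a contradiction. \qed

\section{Conclusion and Discussion}\label{sec:concl}

We determined the capacity of private sequential function computation with a limited number of inputs up to an absolute constant factor, for every $K$, $M$ and $N\ge2$. When $N$ and $K/N$ are large, we found its leading term for one input and the number of inputs needed for a rate close to one. The optimal schemes use correlated random function assignments, and fixed assignments can be worse by a factor of order $N$. Several questions remain open.
\begin{itemize}
\item For $2\le M=O(K/N)$, the two sides of \eqref{eq:twosided} do not match. The covering plan uses the freedom of interleaving to serve one input, and we do not know whether the constant $\frac14$ persists for two.
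\item For fixed $N$ and $K\to\infty$, the leading constant of $D^*(K,N,1)$ is unknown.
\item For fixed assignments and one input, Theorem~\ref{thm:fixed}(a) and Example~\ref{ex:split} place the constant in front of $K^2/N$ between $1/e$ and $1$ when $N$ and $K/N$ are large. Closing this gap is a version of Karp's problem for $N$ words.
\item Our plans rely on the servers not comparing their words. The start-up cost with colluding servers remains to be determined.
\end{itemize}

\begin{thebibliography}{99}

\bibitem{CGKS} B. Chor, O. Goldreich, E. Kushilevitz, and M. Sudan, ``Private information retrieval,'' \emph{J. ACM}, vol.~45, 1998.

\bibitem{SJ1} H. Sun and S. A. Jafar, ``The capacity of private information retrieval,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, 2017.

\bibitem{SJ2} H. Sun and S. A. Jafar, ``The capacity of private computation,'' arXiv:1710.11098, 2017.

\bibitem{MM} M. Mirmohseni and M. A. Maddah-Ali, ``Private function retrieval,'' arXiv:1711.04677, 2017.

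\bibitem{TM} B. Tahmasebi and M. A. Maddah-Ali, ``Private sequential function computation,'' arXiv:1908.01204, 2019.

\bibitem{TM2} B. Tahmasebi and M. A. Maddah-Ali, ``Private function computation,'' in \emph{Proc. IEEE ISIT}, 2020.

\bibitem{KK} D. J. Kleitman and D. J. Kwiatkowski, ``A lower bound on the length of a sequence containing all permutations as subsequences,'' \emph{J. Combin. Theory Ser. A}, vol.~21, 1976.

\bibitem{EV} M. Engen and V. Vatter, ``Containing all permutations,'' arXiv:1810.08252, 2018.

\bibitem{FP} S. Facchini and S. Perdrix, ``Quantum circuits for the unitary permutation problem,'' in \emph{Proc. TAMC}, 2015.

\bibitem{QS} ``The query cost of coherently ordering quantum gates,'' arXiv:2612.36602, 2026.

\bibitem{BC} B. Bukh and C. Cox, ``Periodic words, common subsequences and frogs,'' \emph{Ann. Appl. Probab.}, vol.~32, 2022.

\bibitem{LS} B. F. Logan and L. A. Shepp, ``A variational problem for random Young tableaux,'' \emph{Adv. Math.}, vol.~26, 1977.

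\bibitem{VK} A. M. Vershik and S. V. Kerov, ``Asymptotics of the Plancherel measure of the symmetric group and the limiting form of Young tableaux,'' \emph{Soviet Math. Dokl.}, vol.~18, 1977.

\bibitem{Rost} H. Rost, ``Non-equilibrium behaviour of a many particle process: Density profile and local equilibria,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol.~58, 1981.

\bibitem{McD} C. McDiarmid, ``Clutter percolation and random graphs,'' \emph{Math. Programming Study}, vol.~13, 1980.

\bibitem{Madow} W. G. Madow, ``On the theory of systematic sampling, II,'' \emph{Ann. Math. Statist.}, vol.~20, 1949.

\bibitem{Romik} D. Romik, \emph{The Surprising Mathematics of Longest Increasing Subsequences}. Cambridge University Press, 2015.

\end{thebibliography}

\end{document}
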